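\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem*{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Crit}{\operatorname{Crit}}

\title{An Elementary Proof of the Oracle Inequalities for Projection Kernels and Penalized Comparison to Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang, Nguyen and Nguyen proved two oracle inequalities, one in probability and
one in expectation, for a wavelet density estimator whose resolution level is
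chosen by Penalized Comparison to Overfitting (PCO). They deduced the adaptive
rate $n^{-2r/(2r+1)}$ on bounded Besov classes. We give a short proof of these
results that uses no empirical process theory. A pathwise inequality from online
learning bounds the stochastic error by a real-valued martingale, and Markov's
inequality is then the only probability inequality needed besides a union bound.
The argument keeps the remainder $\ln n/n$ and gives explicit constants. The
oracle inequalities hold for every $n\ge3$ and every penalty constant
$\lambda>0$.
\end{abstract}

\section{Introduction}

An oracle inequality asserts that a data-driven choice among several estimators
does almost as well as the best choice. Its proof usually has two parts: a
comparison of the selection criterion at the chosen and at the best estimator,
and a deviation bound showing that the penalty dominates the stochastic error.
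In density estimation the first part is algebra, while the second normally rests
on a substantial concentration theorem.

For penalized projection estimators, this scheme goes back to Birg\'e and Massart
\cite{BM97}, who used Talagrand's inequality; see also Massart
\cite[Chapter~7]{Massart} and Lerasle \cite{Lerasle}. Another route goes through
exponential inequalities for degenerate $U$-statistics. It is followed by Lerasle,
Magalh\~aes and Reynaud-Bouret \cite{LMR} for general kernels, and by Lacour,
Massart and Rivoirard \cite{LacMR} in the paper that introduced Penalized
Comparison to Overfitting (PCO). Recently, Hoang, Nguyen and Nguyen \cite{HNN}
used PCO to choose the resolution level of a wavelet estimator. Their proof
combines Bousquet's version \cite{Bousquet} of Talagrand's inequality with
Bernstein's inequality and a uniform bound on the wavelet projections of the
density.

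There is a reason for these tools. At level $N$, the stochastic error has size
$\sqrt{2^N/n}$, and at confidence $1-n^{-p}$ one can afford an additional
deviation of order $\sqrt{\ln n/n}$. The bounded differences inequality only
gives $\sqrt{2^N\ln n/n}$, whose square cannot be absorbed by a penalty of order
$2^N/n$. One has to exploit the fact that the variance in each single direction
is bounded independently of~$N$.

In this note, we show that this can be done in a few lines. The norm of a sum of
bounded vectors is at most a deterministic term plus the sum of their inner
products with vectors of the unit ball, each depending only on the past. A
one-dimensional exponential moment therefore controls both the stochastic error
and the linear term in the criterion. One quadratic inequality then bounds the
loss by a \emph{deterministic} oracle quantity at all confidence levels, and the
risk bound follows by integration. This proves Theorems~4.1 and~4.2 of
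\cite{HNN} in full. The proof of the oracle inequalities quotes no concentration
theorem. It also needs no variance formula, no uniform bound on the projections,
and no separate estimate on the exceptional event.

The ingredients come from earlier work. The comparison of criteria is that of
\cite{BM97,Massart}, and the reduction of PCO to penalized least squares is
observed in \cite{HNN}. The potential in~\eqref{eq:potential} below comes from
the minimax strategy of Abernethy, Bartlett, Rakhlin and Tewari \cite{ABRT} for
online linear optimization on a ball; see also \cite{RSS}. The method of deriving
tail bounds for norms from such pathwise inequalities and scalar martingale
bounds is due to Rakhlin and Sridharan \cite{RS}, and was used by Cutkosky
\cite{Cutkosky} for an empirical Bernstein inequality. More general martingale
bounds that separate total and directional variance are obtained by Janz
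\cite{Janz} with a log-determinant supermartingale. Our contribution is to
observe that the simplest pathwise inequality is already precise enough for this
selection problem, and to draw a complete proof from it.

\medskip
Sections~\ref{sec:construction} and~\ref{sec:selection} describe the estimators
and the selection rule. Section~\ref{sec:results} states the results and checks
that they contain those of \cite{HNN}. The proofs are in
Section~\ref{sec:proofs}.

\bigskip
\noindent\textbf{Notation.} We observe independent variables $X_1,\dots,X_n$,
$n\ge3$, with a common density $f$ on $\R$ satisfying $\|f\|_\infty\le U$. We
write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert structure of
$\L^2(\R)$, so that $\|f\|^2\le U$. Finally, $\N=\{0,1,\dots\}$ and
$\nu_n(g):=\frac1n\sum_{i=1}^n g(X_i)-\langle g,f\rangle$.

\section{The wavelet projection estimators}\label{sec:construction}

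\subsection{Projection kernel and estimators}

Let $(\V_N)$ be an orthonormal multiresolution analysis with scaling function
$\varphi$. The spaces $\V_N$ increase with $N$, and the functions
$\varphi_{N,k}=2^{N/2}\varphi(2^N\cdot-k)$, $k\in\Z$, form an orthonormal basis
of $\V_N$. Let $f_N$ be the orthogonal projection of $f$ onto $\V_N$, and put
\[
K_N(x,y):=\sum_{k\in\Z}\varphi_{N,k}(x)\varphi_{N,k}(y),
\qquad
\widehat f_N:=\frac1n\sum_{i=1}^nK_N(X_i,\cdot).
\]

\subsection{Technical conditions}

We work under the assumptions of \cite{HNN}:
\begin{itemize}
\item[\textbf{(A1)}] $\varphi$ vanishes outside $[-A,A]$, where $A\ge1$ is an integer;
\item[\textbf{(A2)}] $|\varphi|\le\Phi_0$.
\end{itemize}
Set $C_\varphi:=(2A+1)\Phi_0^2$. At most $2A+1$ of the numbers
$\varphi_{N,k}(x)$ are nonzero. Hence, for $x\in\R$ and $g\in\V_N$,
\begin{equation}\label{eq:kernel}
\|K_N(x,\cdot)\|^2=\sum_k\varphi_{N,k}(x)^2\le C_\varphi2^N,
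\qquad
g(x)=\langle g,K_N(x,\cdot)\rangle .
\end{equation}
Here $g$ is evaluated through its expansion in the basis. Expansions at different
levels agree outside a fixed Lebesgue null set, which the sample avoids almost
surely.

For the rate of convergence only, we also assume:
\begin{itemize}
\item[\textbf{(S)}] $\int\varphi=1$ and, for some integer $\mathcal S\ge1$ and all
$v\in\R$, the integral $\int K_0(v,v+u)\,u^\ell\,du$ equals $1$ for $\ell=0$ and
$0$ for $1\le\ell<\mathcal S$.
\end{itemize}
The off-diagonal decay that \cite{HNN} includes in this condition is automatic,
since $K_0(x,y)$ is bounded and vanishes for $|x-y|>2A$.

\subsection{Besov classes and the bias bound}

Fix a compactly supported orthonormal wavelet basis
$\{\widetilde\varphi,\widetilde\psi\}$ of regularity $\mathcal S$. For
$0<r<\mathcal S$ and $1\le q\le\infty$, let
\[
\|f\|_{B^r_{2,q}}:=\Bigl(\sum_k\langle f,\widetilde\varphi_{0,k}\rangle^2\Bigr)^{1/2}
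+\bigl\|(2^{jr}\beta_j)_{j\ge0}\bigr\|_{\ell^q},
\qquad
\beta_j:=\Bigl(\sum_k\langle f,\widetilde\psi_{j,k}\rangle^2\Bigr)^{1/2}.
\]
We denote by $\mathcal D_{r,q}(L,U)$ the set of densities with
$\|f\|_{B^r_{2,q}}\le L$ and $\|f\|_\infty\le U$. Under (A1), (A2) and (S), every
$f$ in this set satisfies the textbook approximation bound
\begin{equation}\label{eq:bias}
\|f-f_N\|^2\le C_{\mathrm B}\,L^2\,2^{-2Nr},\qquad N\in\N,
\end{equation}
where $C_{\mathrm B}$ depends only on $r$, $\varphi$ and the fixed basis
\cite[Proposition~4.3.8]{GN}. When $\widetilde\varphi=\varphi$, this is simply
$\|f-f_N\|^2=\sum_{j\ge N}\beta_j^2\le L^2\sum_{j\ge N}2^{-2jr}$.

\section{Selection of the resolution level}\label{sec:selection}

Define
\[
\mathcal N:=\bigl\{N\in\N:2^N\le n/(\ln n)^2\bigr\},
\qquad N_{\max}:=\max\mathcal N,
\qquad \sigma_N:=\sqrt{C_\varphi2^N/n}.
\]
Note that $1\le|\mathcal N|\le n$. Given $\lambda>0$, the PCO rule of \cite{HNN}
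selects a minimizer $\widehat N$ over $\mathcal N$ of
\[
\Crit(N):=\|\widehat f_{N_{\max}}-\widehat f_N\|^2+\pen_\lambda(N),
\qquad
\pen_\lambda(N):=(1+\lambda)\sigma_N^2-\sigma_{N_{\max}}^2 .
\]
Ties may be broken by any measurable rule.

By~\eqref{eq:kernel}, both $\widehat f_N$ and $\widehat f_{N_{\max}}$ have inner
product $\frac1n\sum_ig(X_i)$ with any $g\in\V_N$. So $\widehat f_N$ is the
projection of $\widehat f_{N_{\max}}$ onto $\V_N$, and
$\|\widehat f_{N_{\max}}-\widehat f_N\|^2=\|\widehat f_{N_{\max}}\|^2-\|\widehat f_N\|^2$.
Therefore, as noted in \cite{HNN},
\begin{equation}\label{eq:LS}
\widehat N\ \text{ minimizes }\ (1+\lambda)\sigma_N^2-\|\widehat f_N\|^2
\ \text{ over }N\in\mathcal N .
\end{equation}

\section{Main results}\label{sec:results}

The bounds involve the deterministic quantities
\[
R:=\min_{N\in\mathcal N}\bigl(\|f-f_N\|^2+(1+\lambda)\sigma_N^2\bigr)^{1/2},
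\qquad
\varepsilon_n:=\sqrt{\frac{\Gamma\ln n}{n}},
\]
where $\Gamma:=\max(U,C_\varphi)$. We also write $\mu:=\min(\lambda,1)$.

\begin{thm}\label{thm:oracle}
Assume \emph{(A1)--(A2)} and $\|f\|_\infty\le U$. For all $n\ge3$, $\lambda>0$
and $p>0$, with probability at least $1-2n^{-p}$,
\begin{equation}\label{eq:oracle}
\|\widehat f_{\widehat N}-f\|\le\frac{R}{\sqrt\mu}+\frac{5(p+3)}{\mu}\,\varepsilon_n .
\end{equation}
\end{thm}

This contains \cite[Theorem~4.1]{HNN}. There $\theta\in(0,1)$, $p\ge1$ and
$\lambda>(4+2\theta)c_\star(p)-1$, with
$c_\star(p)=\frac{200}9(p+2)(1+\|f\|_\infty)$, so that $\mu=1$. Take
$U=\|f\|_\infty$ and square~\eqref{eq:oracle}, using
$(a+b)^2\le a^2/(1-\theta)+b^2/\theta$ and $\|f-f_N\|\le\|\widehat f_N-f\|$. This
gives
\[
\|\widehat f_{\widehat N}-f\|^2
\le\frac{\max\{1,(1+\lambda)C_\varphi\}}{1-\theta}
\min_{N\in\mathcal N}\Bigl(\|\widehat f_N-f\|^2+\frac{2^N}n\Bigr)
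+\frac{25(p+3)^2\,\Gamma}{\theta}\,\frac{\ln n}n .
\]
In \cite{HNN}, the numerator of the leading constant is the larger number
$\max\{1+\theta,(1+\lambda+2\theta c_\star(p))C_\varphi\}$. The coefficient of
$\ln n/n$ there is $(2c_\star(p)+4c_3(p)/\theta)/(1-\theta)$, for an unspecified
constant $c_3(p)$ depending on $p$, $\|f\|_\infty$ and $\varphi$. The statement
thus holds with $c_3(p)=\frac{25}4(p+3)^2\,\Gamma$.

\begin{thm}[Risk bound and rate of convergence]\label{thm:rate}
Assume \emph{(A1)--(A2)} and $\|f\|_\infty\le U$. For all $n\ge3$, $\lambda>0$
and $N\in\mathcal N$,
\begin{equation}\label{eq:risk}
\E\|\widehat f_{\widehat N}-f\|^2
\le\frac{2(1+\lambda)}{\mu}\Bigl(\|f-f_N\|^2+C_\varphi\frac{2^N}n\Bigr)
+\frac{1250\,\Gamma}{\mu^2}\,\frac{\ln n}n .
\end{equation}
Suppose also that \emph{(S)} holds, and let $0<r<\mathcal S$, $1\le q\le\infty$
and $L>0$. Then there are $n_1=n_1(r)$ and $C=C(\lambda,U,L,r,\varphi)$ such that
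\begin{equation}\label{eq:rate}
\sup_{f\in\mathcal D_{r,q}(L,U)}\E\|\widehat f_{\widehat N}-f\|^2
\le C\,n^{-\frac{2r}{2r+1}},\qquad n\ge n_1 .
\end{equation}
\end{thm}

Theorem~4.2 of \cite{HNN} is the case $\lambda\ge\frac{1000}9(p+2)(1+U)-1$ with
$p\ge2$. Again $\mu=1$, and we obtain that theorem with $n_0=3$,
$C_1=2(1+\lambda)$ and $C_2=1250\max(U,C_\varphi)$.

Since any $\lambda>0$ is allowed, the procedure needs no knowledge of $U$, and
the value $\lambda=0.9$ used in the simulations of \cite{HNN} is covered. This
range is the one expected from the theory of minimal penalties. It already
appears in \cite[Theorem~3.1]{LMR}, where the remainder at confidence
$1-n^{-p}$ is of order $(\ln n)^2/n$.

\section{Proofs}\label{sec:proofs}

Throughout, (A1)--(A2) hold and $\|f\|_\infty\le U$. The following bound takes
the place of Talagrand's inequality.

\begin{proposition}\label{prop:concentration}
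For every $M\in\mathcal N$ and $s>0$,
\[
\P\bigl(\|\widehat f_M-f_M\|>\sigma_M+(s+1)\varepsilon_n\bigr)\le n^{1-s}.
\]
\end{proposition}

We derive it from a scalar estimate, which is the usual Chernoff computation.

\begin{lem}\label{lem:scalar}
Let $g_1,\dots,g_n$ lie in the unit ball of $\V_{N_{\max}}$, each $g_i$ being a
measurable function of $X_1,\dots,X_{i-1}$. Let
$T:=\frac1n\sum_{i=1}^n\bigl(g_i(X_i)-\langle g_i,f\rangle\bigr)$. Then
$\P(T>s\varepsilon_n)\le n^{1-s}$ for every $s>0$.
\end{lem}

\begin{proof}
Put $t:=\sqrt{\ln n/(\Gamma n)}$. By~\eqref{eq:kernel},
$|tg_i|\le t\sqrt{C_\varphi n}/\ln n\le1$. Also $\int g_i^2f\le U\le\Gamma$.
Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E\bigl[e^{tg_i(X_i)}\bigm|X_1,\dots,X_{i-1}\bigr]
\le1+t\langle g_i,f\rangle+t^2\Gamma
\le e^{t\langle g_i,f\rangle+t^2\Gamma}.
\]
Successive conditioning gives $\E e^{ntT}\le e^{nt^2\Gamma}=n$. As
$nt\varepsilon_n=\ln n$, the claim follows from Markov's inequality.
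\end{proof}

\subsection{Proof of Proposition~\ref{prop:concentration}}

The vectors $Y_i:=K_M(X_i,\cdot)-f_M$ belong to $\V_M$. By~\eqref{eq:kernel},
their norms are at most $b:=\sqrt{C_\varphi2^M}+\sqrt U$. Let $S_0:=0$,
$S_i:=Y_1+\dots+Y_i$, and
\begin{equation}\label{eq:potential}
W_i:=\sqrt{\|S_i\|^2+(n-i)b^2},\qquad 0\le i\le n .
\end{equation}
For $1\le i\le n$, we have $W_{i-1}>0$ and
\[
2W_{i-1}(W_i-W_{i-1})\le W_i^2-W_{i-1}^2
=2\langle S_{i-1},Y_i\rangle+\|Y_i\|^2-b^2
\le2\langle S_{i-1},Y_i\rangle .
\]
The functions $g_i:=S_{i-1}/W_{i-1}\in\V_M$ satisfy the assumptions of
Lemma~\ref{lem:scalar}, and the last display says that
\[
W_i-W_{i-1}\le\langle g_i,Y_i\rangle=g_i(X_i)-\langle g_i,f\rangle .
\]
Summing over $i$ and dividing by $n$, we get
\[
\|\widehat f_M-f_M\|=\frac{W_n}n\le\frac{W_0}n+T
=\sigma_M+\sqrt{\frac Un}+T\le\sigma_M+\varepsilon_n+T .
\]
The proposition now follows from Lemma~\ref{lem:scalar}. \qed

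\subsection{Proof of Theorem~\ref{thm:oracle}}

Write $d_M:=\|f-f_M\|$, $Z_M:=\|\widehat f_M-f_M\|$ and
$\delta:=(p+3)\varepsilon_n$. Fix a deterministic level $N$ attaining the minimum
in the definition of $R$. For each $M\in\mathcal N$, apply
Proposition~\ref{prop:concentration} with $s=p+2$. If $f_M\ne f_N$, apply also
Lemma~\ref{lem:scalar} with the same $s$ and with all $g_i$ equal to
$(f_M-f_N)/\|f_M-f_N\|$. There are at most $2n$ exceptional events, each of
probability at most $n^{-p-1}$. So, with probability at least $1-2n^{-p}$,
\begin{equation}\label{eq:event}
Z_M\le\sigma_M+\delta
\quad\text{and}\quad
\nu_n(f_M-f_N)\le\delta\|f_M-f_N\|\le\delta(d_M+R)
\qquad\text{for all }M\in\mathcal N .
\end{equation}
We work on this event. At every level, expanding
$\widehat f_M=f_M+(\widehat f_M-f_M)$ gives
\[
\|\widehat f_M\|^2=\|f\|^2-d_M^2+2\nu_n(f_M)+Z_M^2 .
\]
Now take $M=\widehat N$. Compare the levels $M$ and $N$ in~\eqref{eq:LS}, discard
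the term $-Z_N^2$, and use~\eqref{eq:event}:
\[
d_M^2+(1+\lambda)\sigma_M^2
\le R^2+Z_M^2+2\nu_n(f_M-f_N)
\le R^2+(\sigma_M+\delta)^2+2\delta(d_M+R).
\]
Subtract $\sigma_M^2$ from both sides. With $y:=(d_M^2+\sigma_M^2)^{1/2}$, we find
\[
\mu y^2\le d_M^2+\lambda\sigma_M^2
\le(R+\delta)^2+2\delta(d_M+\sigma_M)\le(R+\delta)^2+3\delta y .
\]
For $a,c\ge0$, the inequality $y^2\le a^2+cy$ implies $y\le a+c$. Hence
$y\le(R+\delta)/\sqrt\mu+3\delta/\mu$. Since $\mu\le1$,
\[
\|\widehat f_M-f\|=(d_M^2+Z_M^2)^{1/2}\le y+\delta
\le\frac R{\sqrt\mu}+\frac{5\delta}\mu ,
\]
which is~\eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Define the random variable $\Delta$ by
\[
\|\widehat f_{\widehat N}-f\|=\frac R{\sqrt\mu}+\frac{5(\Delta+3)}\mu\,\varepsilon_n .
\]
Theorem~\ref{thm:oracle} says that $\P(\Delta>p)\le2n^{-p}\le2e^{-p}$ for all
$p>0$. Its positive part therefore satisfies
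$\E\Delta_+^2\le\int_0^\infty4pe^{-p}\,dp=4$. By the triangle inequality in
$\L^2(\P)$,
\[
\bigl(\E\|\widehat f_{\widehat N}-f\|^2\bigr)^{1/2}
\le\frac R{\sqrt\mu}+\frac{25\,\varepsilon_n}\mu .
\]
Squaring, and using $R^2\le(1+\lambda)(\|f-f_N\|^2+\sigma_N^2)$ for any
$N\in\mathcal N$, gives~\eqref{eq:risk}.

For the rate, choose $N\in\N$ with $\frac12n^{1/(2r+1)}<2^N\le n^{1/(2r+1)}$. Once
$n$ exceeds a threshold $n_1(r)$, we have $N\in\mathcal N$ and
$\ln n\le n^{1/(2r+1)}$. Then both $2^N/n$ and $\ln n/n$ are at most
$n^{-2r/(2r+1)}$. By~\eqref{eq:bias},
$\|f-f_N\|^2\le4^rC_{\mathrm B}L^2n^{-2r/(2r+1)}$ for every
$f\in\mathcal D_{r,q}(L,U)$. Inserting these three bounds in~\eqref{eq:risk}
proves~\eqref{eq:rate}. \qed

\end{document}
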